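\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\renewcommand{\phi}{\varphi}

\title{The speed of convergence of a learning-enhanced projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieger's projection algorithm with memory is known to converge in $\R^d$.
We prove rates of convergence for it.
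On affine subspaces, polyhedra and other regular problems, the error after
$k$ steps is $O((\log k)^{-\gamma})$ for some $\gamma>0$, and this order
is optimal.
If all transitions between the $N$ sets are allowed, the error is
$O(\exp(-\gamma k^{1/(N-1)}))$, which is optimal for $N=3$.
We also give policies for which the method converges weakly in every
Hilbert space and linearly on every linearly regular problem.
\end{abstract}

\section{Introduction}

A common point of finitely many closed convex sets can be approximated
by projecting onto one set at a time.
The method of cyclic projections (MCP) converges weakly in every Hilbert
space \cite{Bregman}, though not always in norm \cite{Hundal}.
It converges linearly on linearly regular problems \cite{BB} and at a
polynomial rate on semi-algebraic ones \cite{BLY}.
Rates for random and greedy orders and under general error bounds can be
found in \cite{SV}, \cite{Nutini} and \cite{LL}.

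\medskip

Much less can be said if we only know that every set is used infinitely
often.
The iterates still converge in norm when every subfamily of the sets is
boundedly regular, which is automatic in $\R^d$, see \cite{Bauschke},
but they can diverge for three subspaces of a Hilbert space \cite{KP}.
For regular families of subspaces, the number of long steps is estimated
in \cite{GT}.
There is no rate for the error, because a set may be neglected for an
arbitrarily long time.

\medskip

The projection algorithm with memory (PAM) of Rieger \cite{Rieger} stores
the length of the latest step from each set to each of its successors, and
it always takes the transition with the largest record.
The main result \cite[Theorem 9]{Rieger} states that PAM converges in $\R^d$.
Its proof shows that every set is used infinitely often, so it yields no rate.
The conclusion of \cite{Rieger} regards a rate as out of reach even for
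affine subspaces, and we know of no later estimate.

\medskip

Theorem \ref{thm:speed} below supplies a rate for arbitrary closed convex
sets in $\R^d$, all admissible initial matrices, and a class of policies
which contains both policies proposed in \cite{Rieger}.
Some restriction on the policy is necessary, see Example \ref{ex:slow}.
On regular problems, the error is $O((\log k)^{-\gamma})$, and it is
$O(\exp(-\gamma k^{1/(N-1)}))$ if all transitions are allowed.
The first order is optimal for every admissible policy, already for linear
subspaces of $\R^{24}$, and the second is optimal for $N=3$, see
Theorems \ref{thm:log} and \ref{thm:sqrt}.

\medskip

PAM is slow in these examples because its records decay faster than the error.
When this is prevented, much stronger statements hold.
Theorem \ref{thm:beta} shows that the original method converges linearly
if its decay parameter exceeds an explicit threshold, which depends on
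the problem.
Theorem \ref{thm:patient} treats new policies, which need no knowledge of
the problem.
With these, PAM converges weakly in every Hilbert space, in norm for
affine subspaces, and with the same orders as MCP under error bounds.

\section{The algorithm}

Let $H$ be a real Hilbert space, let $N\ge2$ and $I:=\{1,\ldots,N\}$, and let
$C_1,\ldots,C_N\subset H$ be closed and convex.
We write $C_S:=\cap_{j\in S}C_j$ and assume that $C:=C_I\neq\emptyset$.
Algorithm \ref{alg:PAM} is the method from \cite{Rieger} when $H=\R^d$ and
$\phi_k=\phi(j_k,D^k)$ for a function $\phi$ called the policy.
Ties in line 3 are broken at random in \cite{Rieger}.
Our results hold however they are broken.

\begin{algorithm}
\caption{PAM}\label{alg:PAM}
\KwIn{$x_0\in C_1$, $D^0\in\R^{N\times N}_{\ge0}$, a rule producing numbers
$\phi_k>0$}
$j_0\gets1$\;
\For{$k=0,1,2,\ldots$}{
choose $j_{k+1}\in\argmax_{n\neq j_k}D^k_{j_k,n}$\;
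$x_{k+1}\gets\proj(x_k,C_{j_{k+1}})$ and $s_k\gets\|x_{k+1}-x_k\|$\;
obtain $D^{k+1}$ by replacing entry $(j_k,j_{k+1})$ of $D^k$ with
$\max\{s_k,\phi_k\}$\;}
\end{algorithm}

Step $k$ is the passage from $x_k$ to $x_{k+1}$, and $k$ is a visit to $m$
if $j_k=m$.
Intervals of times consist of integers.
We put $R:=\dist(x_0,C)$ and denote by $B$ the closed ball with center
$\proj(x_0,C)$ and radius $R$.
The residual and its best value up to time $k$ are
\[r(x):=\max_{j\in I}\dist(x,C_j),\qquad r_k:=\min_{i\le k}r(x_i).\]
By $M(m,D)$ and $\mu(m,D)$ we denote the largest and the smallest positive
entry in row $m$ of $D$, and by $\delta$ the smallest positive entry of $D^0$.
Finally, $\log^*k$ is the number of times the logarithm must be applied
to $k$ to reach a value at most $1$.

\section{Admissible input}

The two notions of admissibility below are those of \cite{Rieger}.

\begin{definition}[admissible matrices]
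A pair $(m,n)$ with $D^0_{m,n}>0$ is called an edge.
The matrix $D^0$ is admissible if its diagonal vanishes and the edges form
a strongly connected directed graph on $I$.
It is full if, in addition, every pair $(m,n)$ with $m\neq n$ is an edge.
\end{definition}

We assume throughout that $D^0$ is admissible.
Since line 5 replaces a positive entry with a positive entry, the positive
entries of every $D^k$ are exactly those on edges.
We call them records.

\begin{definition}[admissible and balanced policies]
A policy is admissible with constant $\beta\in(0,1)$ if
$0<\phi(m,D)\le\beta M(m,D)$ whenever row $m$ of $D$ is nonzero.
It is balanced if there is also an $\alpha\in(0,1)$ with
$\phi(m,D)\ge\alpha\mu(m,D)$ for these $m$ and $D$.
\end{definition}

The policies proposed in \cite{Rieger} are $\phi_{\min}:=\beta\mu$ and
$\phi_{\mathrm{av}}$, which is $\beta$ times the mean of the records in the row.
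Both are balanced with $\alpha=\beta$.
The next class drops the requirement of geometric decay.

\begin{definition}[patient rules]
A rule producing numbers $\phi_k>0$, possibly from the entire history of
the run, is patient if there is a $\theta>0$, which may depend on the
input, such that
\[\theta\min\{r_k,(k+1)^{-1/2}\}\le\phi_k<\mu(j_k,D^k)\quad\forall\,k\in\N.\]
\end{definition}

One does not have to compute residuals to satisfy this condition.

\begin{example}[some patient rules]
i) Consider the policy $\phi:=\mu/\sqrt{1+\mu^2}$.
Since $\phi^{-2}=\mu^{-2}+1$, induction gives
$\phi_k^{-2}\le\delta^{-2}+k+1$.
Hence this policy is patient with $\theta=(1+\delta^{-2})^{-1/2}$.

\medskip

ii) The following rule ties $\phi_k$ to the observed progress.
Cut the run into consecutive sweeps, each of which ends as soon as it
contains all indices.
Let $\Lambda_k$ be the minimum of $\delta$ and the positive path lengths
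$s_a+\ldots+s_{b-1}$ of the sweeps $[a,b]$ with $b\le k$.
Fix $\lambda\in(0,\frac12)$ and put
\[\phi_k:=\lambda\big(1+\tfrac1{k+1}\big)\Lambda_k.\]
This sequence is strictly decreasing and starts below $\delta$, so $\phi_k$
is smaller than all records in $D^k$.
The path length of a sweep $[a,b]$ is at least $r(x_a)$, so the rule is
patient with $\theta=\lambda\min\{1,\delta\}$.
\end{example}

We measure the regularity of the sets by the nondecreasing function
\[\omega(\eps):=\sup\Big(\{\eps\}\cup\big\{\dist(x,C_S):x\in B,\
\emptyset\neq S\subset I,\ \max_{j\in S}\dist(x,C_j)\le\eps\big\}\Big),\]
compare \cite{Bauschke} and \cite{LL}, and we put $\omega_1(\eps):=\eps$ and
$\omega_{i+1}(\eps):=\omega(3\omega_i(\eps))$.

\begin{definition}[regular problems]
The problem is regular with constant $\kappa\ge1$ if
$\omega(\eps)\le\kappa\eps$ for all $\eps\ge0$.
\end{definition}

Thus a problem is regular if every subfamily is linearly regular on $B$.
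This is the case for affine subspaces and polyhedra in $\R^d$, and whenever
$C$ has an interior point, see \cite[Section 5]{BB}.
For semi-algebraic sets in $\R^d$, the \L ojasiewicz inequality gives
$\omega(\eps)=O(\eps^\vartheta)$ as $\eps\to0$ with some $\vartheta>0$,
compare \cite{BLY}.
For arbitrary closed convex sets in $\R^d$, compactness of $B$ gives
$\omega(\eps)\to0$ as $\eps\to0$.

\section{Convergence analysis}

Section \ref{sec:sweeps} bounds the error of any projection method in terms
of the number of completed sweeps.
Section \ref{sec:speed} counts the sweeps of PAM, and Section
\ref{sec:patient} treats slowly decaying records.

\subsection{Sweeps imply progress}\label{sec:sweeps}

In this subsection, the order of the indices $j_k$ is arbitrary.
We begin with a standard estimate.

\begin{lemma}[basic inequalities]
For all $y\in H$ and $k\in\N$, we have
\begin{equation}\label{basic}
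\|x_{k+1}-y\|^2\le\|x_k-y\|^2-s_k^2+2s_k\dist(y,C_{j_{k+1}}).
\end{equation}
In particular, $x_k\in B$ and $\sum_ks_k^2\le R^2$.
If $j_i\in S$ for $a<i\le b$, then
\begin{align}
&\dist(x_b,C_S)^2+\sum_{i=a}^{b-1}s_i^2\le\dist(x_a,C_S)^2,\label{fejer}\\
&\|x_b-x_a\|\le2\dist(x_a,C_S).\label{cauchy}
\end{align}
\end{lemma}

\begin{proof}
With $y':=\proj(y,C_{j_{k+1}})$, we have
$\langle x_k-x_{k+1},y'-x_{k+1}\rangle\le0$, so
\[\|x_{k+1}-y\|^2-\|x_k-y\|^2+s_k^2
=2\langle x_k-x_{k+1},y-x_{k+1}\rangle\le2s_k\|y-y'\|.\]
The other statements follow by summing \eqref{basic} with
$y=\proj(x_0,C)$ or $y=\proj(x_a,C_S)$.
\end{proof}

If $\dist(x_k,C)\to0$, then \eqref{cauchy} shows that the iterates converge
to some $x^*\in C$, and
\begin{equation}\label{limit}
\|x_k-x^*\|\le2\dist(x_k,C).
\end{equation}

An interval $[a,b]$ is an \emph{$S$-sweep} if $\{j_a,\ldots,j_b\}=S$ and
$\{j_a,\ldots,j_{b-1}\}\neq S$.
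Every finite interval whose indices lie in $S$ can be cut, from the left,
into disjoint $S$-sweeps and a possibly empty remainder which misses an
element of $S$.
Let $t(k)$ be the number of $I$-sweeps in this decomposition of $[0,k]$.

The next statement is a quantitative form of the induction on the number
of sets used in \cite{Bauschke}, see also \cite{GT}.

\begin{proposition}[sweeps imply progress]\label{prop:sweeps}
If $t(k)\ge1$, then
\[\dist(x_k,C)\le\omega_N\big(R/\sqrt{t(k)}\big).\]
If the problem is regular and $q:=(1-(3\kappa)^{-2N})^{1/2}$, then every
$S$-sweep $[a,b]$ satisfies $\dist(x_b,C_S)\le q\dist(x_a,C_S)$, and
$\dist(x_k,C)\le Rq^{t(k)}$.
\end{proposition}

\begin{proof}
We claim that an $S$-sweep $[a,b]$ with $s_a,\ldots,s_{b-1}\le\eps$ satisfies
\begin{equation}\label{claim}
\dist(x_a,C_S)\le\omega_{\#S}(\eps).
\end{equation}
If $\#S=1$, then $x_a\in C_S$.
Otherwise, put $S':=S\setminus\{j_b\}$ and $\eta:=\omega_{\#S-1}(\eps)\ge\eps$.
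The interval $[a,b-1]$ begins with an $S'$-sweep, so
$\dist(x_a,C_{S'})\le\eta$ by induction.
Now \eqref{cauchy} gives
\[\dist(x_a,C_{j_b})\le\|x_a-x_{b-1}\|+s_{b-1}\le3\eta,\]
so $\dist(x_a,C_S)\le\omega(3\eta)$, which is \eqref{claim}.

In one of the $t(k)$ sweeps, all steps have length at most $R/\sqrt{t(k)}$,
so \eqref{claim} and \eqref{fejer} give the first statement.
In the regular case, \eqref{claim} shows that an $S$-sweep with $\#S\ge2$
contains a step of length at least $(3\kappa)^{-N}\dist(x_a,C_S)$, and
\eqref{fejer} gives the rest.
\end{proof}

\subsection{Speed of convergence of PAM}\label{sec:speed}

In this subsection, the policy is balanced.
Constants depend only on $N$, $D^0$, $\alpha$, $\beta$, $R$ and, in the
regular case, $\kappa$.
The value of $K$ may change from one occurrence to the next.

We combine two facts.
A row cannot become small while one of its edges is neglected, and a row
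cannot be visited often without becoming small.

\begin{lemma}[neglected edges keep a row large]\label{lem:large}
Let $m\in I$, and let $I_m$ consist of $m$ and all $n$ for which $(m,n)$ is
an edge.
Suppose that $[0,k]$ is the disjoint union of at most $u+1$ intervals
$[a,b]$ with $I_m\not\subset\{j_a,\ldots,j_{b-1}\}$.
Then
\[\mu(m,D^i)\ge\delta\alpha^{N(u+1)}\quad\forall\,i\le k.\]
\end{lemma}

\begin{proof}
Fix one of the intervals, choose $n\in I_m\setminus\{j_a,\ldots,j_{b-1}\}$,
and put $\lambda:=\mu(m,D^a)$.
We show that at most $N$ of the steps $a,\ldots,b$ write a value below
$\lambda$ into row $m$.
If $n=m$, only step $b$ can write into this row.
If $n\neq m$, the record of $(m,n)$ is unchanged and at least $\lambda$
during the steps $a,\ldots,b-2$.
Hence none of these steps selects a record below $\lambda$ from row $m$, and
each of the at most $N-2$ other records receives a value below $\lambda$ at
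most once.
Adding the steps $b-1$ and $b$ gives the bound $N$.

Every value written is at least $\alpha$ times the current minimum of the
row, so $\mu(m,D^i)\ge\alpha^N\lambda$ for $a\le i\le b+1$.
The lemma follows by applying this to one interval after the other.
\end{proof}

Let $M_k:=M(j_k,D^k)$ be the record selected in step $k$, and put
\[\nu(\eps):=\#\{k\in\N:M_k\ge\eps\}.\]
The second estimate below is an analogue for records of the count of long
steps in \cite{GT}.

\begin{lemma}[few selected records are large]\label{lem:few}
We have $\nu(\eps)\le K\eps^{-2}$ for all $\eps>0$.
If the problem is regular, then $\nu(e^{-L})\le KL^{N-1}$ for all $L\ge1$.
\end{lemma}

\begin{proof}
Step $k$ replaces $M_k$ with a number at most $\max\{s_k,\beta M_k\}$.
In the Frobenius norm, this gives
\[\|D^{k+1}\|_F^2\le\|D^k\|_F^2-(1-\beta^2)M_k^2+s_k^2.\]
Hence $(1-\beta^2)\sum_kM_k^2\le\|D^0\|_F^2+R^2$, which proves the first
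estimate.

Now let the problem be regular and $\eps:=e^{-L}$.
All records are bounded by $\bar D:=\max\{R,\max_{m,n}D^0_{m,n}\}$.
Choose a positive integer $\ell\le KL$ with $q^\ell R<\eps$ and
$\beta^\ell\bar D<\eps$, and call a time $k$ active if $M_k\ge\eps$.
We prove by induction on $i$ that a finite interval $J$ with at most $i$
different indices contains at most $(2N\ell)^{i-1}$ active times.
The case $i=N$ is the second estimate.

For $i=1$, the interval has at most one element, since $j_{k+1}\neq j_k$.
Let the set $S$ of indices in $J$ have $i\ge2$ elements, and cut $J$ into
$S$-sweeps and a remainder.
After $\ell$ sweeps, the distance to $C_S$ is less than $\eps$ by
Proposition \ref{prop:sweeps}.
By \eqref{fejer}, all later steps within $J$ are shorter than $\eps$.
From then on, a record below $\eps$ stays below $\eps$, and every record is
below $\eps$ after $\ell$ updates.
Consequently, among the later visits to any $m\in S$, the active ones come
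first, and there are at most $(N-1)\ell$ of them.
Every sweep visits $m$, so no time in $J$ after the first $N\ell$ sweeps is
active.

The active times therefore lie in at most $N\ell$ pieces of the decomposition.
Without its last element, each piece has at most $i-1$ different indices.
This leaves at most $N\ell((2N\ell)^{i-2}+1)\le(2N\ell)^{i-1}$ active times.
\end{proof}

We can now quantify the recurrence established in
\cite[Proposition 8]{Rieger}.

\begin{proposition}[number of sweeps]\label{prop:count}
There are constants $c>0$ and $k_0$ such that $t(k)\ge c\,h(k)$ for all
$k\ge k_0$, where $h(k)$ is given by the table
\[\begin{array}{l|cc}
&D^0\text{ admissible}&D^0\text{ full}\\\hline
\text{any problem}&\log^*k&\log k\\
\text{regular problem}&\log\log k&k^{1/(N-1)}
\end{array}\]
\end{proposition}

\begin{proof}
Let $v_m(k)$ be the number of visits to $m$ in $[0,k]$.
Under the hypothesis of Lemma \ref{lem:large}, each such visit $i$ satisfies
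$M_i\ge\delta\alpha^{N(u+1)}$.
Hence Lemma \ref{lem:few} gives
\begin{equation}\label{visits}
v_m(k)\le F(u):=\begin{cases}K^{u+1}&\text{for any problem},\\
K(u+1)^{N-1}&\text{for a regular problem},\end{cases}
\end{equation}
where we take $K\ge2$, so that $F$ is increasing and $F(u)\ge u$.

If $D^0$ is full, then $I_m=I$, and the decomposition of $[0,k]$ into sweeps
satisfies the hypothesis with $u=t(k)$.
Thus $k+1\le NF(t(k))$, which proves the right column.

In general, let $(m,n)$ be an edge.
Cutting $[0,k]$ after every visit to $n$, we can apply \eqref{visits} with
$u=v_n(k)$, so $v_m(k)\le F(v_n(k))$.
Any two indices are joined by a path with at most $N-1$ edges, and hence
\[k+1\le NF^{\circ(N-1)}\big(\min_{n\in I}v_n(k)\big),\]
where $F^{\circ(N-1)}$ is the $(N-1)$-fold composition.
In particular, there are infinitely many sweeps.
Let the $t$-th sweep end at time $k_t$.
The last index of a sweep occurs only once in it, so
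$\min_nv_n(k_{t+1})\le k_t+2$ and
\[k_{t+1}\le NF^{\circ(N-1)}(k_t+2).\]
For any problem, this gives $\log^*k_{t+1}\le\log^*k_t+K$, and so
$\log^*k_t\le Kt$.
For a regular problem, it gives $k_{t+1}+2\le(k_t+2)^K$, and so
$\log\log(k_t+2)\le Kt$.
In both cases we have used $k_1\le NF^{\circ(N-1)}(1)$.
Since $k<k_{t(k)+1}$, the left column follows.
\end{proof}

This leads to our main result.

\begin{theorem}[speed of convergence of PAM]\label{thm:speed}
Let $D^0$ be admissible, let $\phi$ be balanced, and assume that
$\omega(\eps)\to0$ as $\eps\to0$, which always holds in $\R^d$.
Then PAM converges in norm to some $x^*\in C$, and there are
$K,\gamma,k_0>0$ such that the following bounds hold for all $k\ge k_0$.
\begin{itemize}
\item[i)] We have $\|x_k-x^*\|\le2\omega_N\big(K/\sqrt{\log^*k}\big)$.
If $D^0$ is full, then $\log^*k$ can be replaced with $\log k$.
\item[ii)] If the problem is regular, then
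$\|x_k-x^*\|\le2R(\log k)^{-\gamma}$.
\item[iii)] If the problem is regular and $D^0$ is full, then
\[\|x_k-x^*\|\le2R\exp\big(-\gamma k^{1/(N-1)}\big).\]
\end{itemize}
The constants depend only on $N$, $D^0$, $\alpha$, $\beta$, $R$ and, in ii)
and iii), on $\kappa$.
\end{theorem}

\begin{proof}
Insert the bounds from Proposition \ref{prop:count} into Proposition
\ref{prop:sweeps} and apply \eqref{limit}.
\end{proof}

For semi-algebraic sets, part i) bounds the error by a negative power of
$\log^*k$, or of $\log k$ if $D^0$ is full.

\subsection{Linear convergence and Hilbert spaces}\label{sec:patient}

Let $\Delta$ be the diameter of the directed graph of $D^0$, and put
$T:=N^{\Delta+1}$.
For a full matrix, we have $T=N^2$.
If $\phi_k<\mu(j_k,D^k)$ and the steps are short, then every row uses its
edges in turn.
The indices then perform a rotor-router walk in the sense of
\cite{Priezzhev}, and the following proof contains the usual argument
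that such a walk covers its graph.

\begin{lemma}[progress within $T$ steps]\label{lem:window}
If $0<\phi_i<\mu(j_i,D^i)$ for all $i$, then
\[\sum_{i=k}^{k+T-1}s_i^2\ge
\min\Big\{\frac{r(x_k)^2}{T},\phi_k^2,\ldots,\phi_{k+T-1}^2\Big\}
\quad\forall\,k\in\N.\]
\end{lemma}

\begin{proof}
We may assume that $s_i\le\phi_i$ for $k\le i<k+T$.
Each of these steps makes the selected record the strictly smallest in its row.
It cannot be selected again before all other records in the row have been
selected.
Hence any $N-1$ consecutive departures from an index in this window use all
edges leaving it.

Let $v_m$ be the number of visits to $m$ in $[k,k+T]$.
For every edge $(m,n)$, we obtain $v_n\ge\lfloor(v_m-1)/(N-1)\rfloor$, and
thus $v_m+1\le N(v_n+1)$.
If some $v_n$ were zero, then $v_m<N^\Delta$ would hold for all $m$,
contradicting $\sum_mv_m=T+1$.
So every set contains one of the points $x_k,\ldots,x_{k+T}$, and
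$r(x_k)\le\sum_{i=k}^{k+T-1}s_i$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The first consequence concerns the method of \cite{Rieger} without any change.
It requires an error bound for the whole family only.

\begin{theorem}[linear convergence for large $\beta$]\label{thm:beta}
Suppose that $\dist(x,C)\le\kappa r(x)$ on $B$ with $\kappa\ge1$, and let
$\phi=\phi_{\min}$ with a constant $\beta\in(0,1)$ such that
\[\beta^{2T}\ge\max\Big\{\frac{R^2}{R^2+\delta^2},\,1-\frac1{\kappa^2T}\Big\}.\]
Then there is an $x^*\in C$ with $\|x_k-x^*\|\le2R\beta^{k-T}$ for all $k\in\N$.
\end{theorem}

\begin{proof}
Put $d_k:=\dist(x_k,C)$.
By induction, we have $\phi_i\ge\delta\beta^{i+1}$.
If $d_k\le R\beta^k$, then \eqref{fejer} and Lemma \ref{lem:window} yield
\[d_{k+T}^2\le\max\Big\{\Big(1-\frac1{\kappa^2T}\Big)d_k^2,\
d_k^2-\delta^2\beta^{2(k+T)}\Big\}\le R^2\beta^{2(k+T)}.\]
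So $d_k\le R\beta^k$ for all multiples $k$ of $T$.
The claim follows from the monotonicity of $d_k$ and \eqref{limit}.
\end{proof}

Patient rules need neither a choice of $\beta$ nor any regularity.
In the next proof, the comparison with an iterate of small residual is an
idea of Jones \cite{Jones}.
It was used for remote projections onto symmetric convex sets in \cite{BK}.

\begin{theorem}[convergence of PAM in Hilbert spaces]\label{thm:patient}
Let $D^0$ be admissible and let the rule be patient.
\begin{itemize}
\item[i)] The iterates converge weakly to some $x^*\in C$.
Moreover, $r(x_k)\to0$ and $r_k=o(k^{-1/2})$.
\item[ii)] If the sets are symmetric about a common point, and in particular
if they are affine subspaces, then $\|x_k-x^*\|\to0$.
\item[iii)] Suppose that $\dist(x,C)\le\kappa r(x)^\vartheta$ on $B$, and put
$c:=\min\{\theta^2,1/T\}$.
Then
\[\|x_k-x^*\|=\begin{cases}
O\big((1+c/\kappa^2)^{-k/(2T)}\big),&\vartheta=1,\\
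O\big(k^{-\vartheta/(2-2\vartheta)}\big),&0<\vartheta<1.\end{cases}\]
\end{itemize}
\end{theorem}

\begin{proof}
The sequence $b_k:=\min\{r_k^2,1/(k+1)\}$ is nonincreasing, and Lemma
\ref{lem:window} gives
\begin{equation}\label{window}
\sum_{i=k}^{k+T-1}s_i^2\ge c\,b_{k+T}.
\end{equation}
Hence $(b_k)$ is summable, and by monotonicity $kb_k\to0$.
It follows that $b_k=r_k^2$ for large $k$, and that
$\eps_k:=2R\sqrt k\,r_k\to0$.

i) Since $\sum_{i<k}s_i\le R\sqrt k$, summing \eqref{basic} gives
\begin{equation}\label{almost}
\|x_l-y\|^2\le\|x_i-y\|^2+\eps_k
\quad\text{whenever}\quad i\le l\le k\ \text{and}\ r(y)=r_k.
\end{equation}
Choose $p=p(k)\le k$ with $r(x_p)=r_k$.
Taking $y=x_p$, $i=p$ and $l=k$, we obtain $\|x_k-x_p\|^2\le\eps_k$, so
$r(x_k)\le r_k+\sqrt{\eps_k}\to0$.
The function $r$ is convex and continuous, so every weak cluster point of
$(x_k)$ lies in $C$.
A sequence whose distance to each point of $C$ is nonincreasing, and whose
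weak cluster points all lie in $C$, converges weakly, see
\cite[Theorem 5.5]{BC}.

ii) Let the center be $0$.
Then $0\in C$ and $r(-x)=r(x)$, and $\|x_k\|$ decreases to a limit $\varrho$.
If some $r_k$ vanishes, the iterates are eventually constant.
Otherwise $p(k)\to\infty$.
For $i\le p$, statement \eqref{almost} with $y=-x_p$ and $l=p$ reads
$4\|x_p\|^2\le\|x_i+x_p\|^2+\eps_k$.
By the parallelogram law,
\[\|x_i-x_p\|^2\le2\|x_i\|^2-2\|x_p\|^2+\eps_k.\]
As $k\to\infty$, weak lower semicontinuity of the norm gives
$\|x_i-x^*\|^2\le2(\|x_i\|^2-\varrho^2)$, which tends to zero.

iii) With $d_k:=\dist(x_k,C)$, we have
$d_k\le d_{p(k)}\le\kappa r_k^\vartheta\to0$.
For large $k$, statements \eqref{fejer} and \eqref{window} imply
\[d_{k+T}^2+c\,(d_{k+T}/\kappa)^{2/\vartheta}\le d_k^2.\]
Together with \eqref{limit}, this settles the case $\vartheta=1$.
For $\vartheta<1$, put $e_i:=d_{iT}^2$, $\eta:=1/\vartheta-1$ and
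$c':=c\kappa^{-2/\vartheta}$.
We may assume that all $e_i$ are positive.
For large $i$, we have
\[e_{i+1}^{-\eta}-e_i^{-\eta}\ge
e_{i+1}^{-\eta}\big(1-(1+c'e_{i+1}^\eta)^{-\eta}\big),\]
and the right-hand side tends to $\eta c'>0$.
Thus $e_i=O(i^{-1/\eta})$, and \eqref{limit} gives the claim.
\end{proof}

For $N=2$, PAM is the method of alternating projections.
By \cite{Hundal}, weak convergence in part i) cannot be improved to norm
convergence.

\section{Three instructive examples}

We now examine how far Theorem \ref{thm:speed} can be improved.
All sets in this section are linear subspaces of a Euclidean space.
The problems are therefore regular, and MCP solves them at a linear rate.
We first show that there is no rate common to all admissible policies.

\begin{example}[unbalanced policies]\label{ex:slow}
Let $\ell_1,\ell_2\subset\R^2$ be lines through $0$ at the angle $\pi/4$,
let $e\in\ell_1$ be a unit vector, and put $x_0:=(e,e)$ and
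\[C_1=C_3:=\ell_1\times\ell_1,\quad C_2:=\ell_2\times\R^2,\quad
C_4:=\R^2\times\ell_2.\]
Then $C=\{0\}$.
The edges are $(1,2)$, $(2,1)$, $(1,3)$, $(3,4)$ and $(4,1)$, with initial
records $1$.
Given any integers $0=n_0<n_1<\ldots$, let $\phi(m,D):=2^{-n_{i+1}}$ if
$M(m,D)=2^{-n_i}$, and $\phi(m,D):=M(m,D)/2$ otherwise.
This policy is admissible.

Steps along $(1,3)$ have length zero, so this edge has the record $2^{-n_i}$
after $i$ uses.
On the other hand, $D^k_{1,2}\ge2^{-k/2}$ for all $k$.
Hence $(1,3)$ is used at most $i$ times before time $n_i$, and the second
component of $x_{n_i}$ has norm at least $2^{-i}$, however fast $(n_i)$ grows.
\end{example}

\subsection{The logarithmic rate is optimal}

We make a path in the graph of $D^0$ carry out a prescribed linear map and
report a prescribed step length.
The two devices in the following proof, dilation and rotation by many small
angles, are classical, compare \cite{Oikhberg} and \cite{KP}.

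\begin{lemma}[linear maps as paths]\label{lem:path}
Let $G$ be a subspace of a Euclidean space $E$, and let $g\in G$.
Let $\Phi:E\to E$ be linear, equal to the identity on $G^\perp$, and such that
$\Phi G\subset G$ and $\|\Phi|_G\|<1$.
For every sufficiently small $\sigma>0$, there are subspaces
$V_1,\ldots,V_n$ of $E\times E$, with $n\ge2$ and $V_n=E\times\{0\}$, such that
for all $x\in E$, successive projection onto $V_1,\ldots,V_n$ maps $(x,0)$ to
$(\Phi x,0)$, and the first step has length $\sigma|\langle g,x\rangle|$.
\end{lemma}

\begin{proof}
We may assume that $G=E$, since $G^\perp\times\{0\}$ can be added to all
subspaces.
If $J,J':E\to E\times E$ are linear isometries, the projection of $Jx$ onto
the range of $J'$ is $J'(J'^*J)x$.

For a symmetric map $A$ with $0\le A\le\mathrm{id}$, let $V(A)$ be the range
of the isometry $x\mapsto(A^{1/2}x,(\mathrm{id}-A)^{1/2}x)$.
Projecting $(x,0)$ onto $V(A)$ and back onto $E\times\{0\}$ gives $(Ax,0)$,
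and the first step has squared length $\langle x-Ax,x\rangle$.

For an orthogonal map $U$, let $\theta_i:=i\pi/(2\ell)$.
Project $(x,0)$ onto the ranges of
$y\mapsto(\cos\theta_i\,y,\sin\theta_i\,Uy)$ for $i=1,\ldots,\ell$, and then
onto the ranges of $y\mapsto(\sin\theta_i\,y,\cos\theta_i\,y)$ for
$i=1,\ldots,\ell$.
The result is $(\chi_\ell Ux,0)$, where
$\chi_\ell:=\cos^{2\ell}(\pi/(2\ell))\to1$ as $\ell\to\infty$.

Now take $A:=\mathrm{id}-\sigma^2\langle g,\cdot\rangle g$.
For small $\sigma$ and large $\ell$, we have $\|\Phi A^{-1}\|<\chi_\ell$.
The polar decomposition gives $\Phi=\chi_\ell UQA$ with $U$ orthogonal and
$0\le Q\le\mathrm{id}$.
We concatenate the constructions for $A$, $Q$ and $U$.
\end{proof}

In the next example, a row whose records are of size $\rho^L$ can be made to
repeat one edge about $L$ times.
Two such loops are nested, which drives the records of a third row down to
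about $\rho^{L^2/2}$.
That row then runs a loop which lowers the records of the first two.
The length of a period is thus roughly squared each time, while the error
falls only by a constant factor.

\begin{theorem}[logarithmic convergence]\label{thm:log}
Let $\beta\in(0,1)$ and $\gamma>0$.
There are finitely many linear subspaces of $\R^{24}$, an initial point and
an admissible matrix $D^0$ such that for every admissible policy with
constant $\beta$, the iterates of PAM and their limit $x^*$ satisfy
\[\|x_k-x^*\|\ge\tfrac14(\log_2k)^{-\gamma}\quad\forall\,k\ge2.\]
\end{theorem}

\begin{proof}
\emph{Step 1: six linear maps.}
Put $\rho:=\max\{\beta,2^{-\gamma},\frac12\}$.
Let $E=\R^{12}$ have the coordinates $\tau\in\R^2$, $w\in\R$ and
$p_i,y_i,z_i\in\R$ for $i=1,2,3$.
Choose unit vectors $u,v\in\R^2$ with $\langle u,v\rangle=\sqrt\rho$, and
define linear functionals on $\R^2$ by
\[\psi_1(u)=1,\quad\psi_1(v)=0,\qquad\psi_3(u)=0,\quad\psi_3(v)=\sqrt\rho.\]
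There are three junctions $1,2,3$, and two routes $\ra_i$ and $\rb_i$ leave
junction $i$.
The routes $\ra_1,\rb_1,\ra_3,\rb_3$ lead to junction $2$, the route $\ra_2$
leads to $3$, and $\rb_2$ leads to $1$.
Each route acts on $E$ by the following simultaneous assignments and leaves
all other coordinates unchanged:
\begin{align*}
&\text{every }\ra_i:&&y_i\gets\rho y_i+p_i,\quad p_i\gets0,\\
&\text{every }\rb_i:&&z_i\gets\rho z_i,\\
&\ra_1\text{ in addition}:&&w\gets\rho w+p_1,\quad p_2\gets\rho w+p_1,\\
&\rb_1\text{ in addition}:&&\tau\gets\langle\tau,v\rangle v,\quad
p_3\gets\psi_1(\tau),\quad w\gets0,\\
&\rb_3\text{ in addition}:&&\tau\gets\langle\tau,u\rangle u,\quad
p_1\gets\psi_3(\tau).
\end{align*}

\emph{Step 2: realization by PAM.}
We equip $E$ with the Euclidean norm
\[\|x\|^2=|\tau|^2+\eta^2(p_1^2+p_3^2)+\eta^4w^2+\eta^6p_2^2
+\eta^8\sum_{i=1}^3(y_i^2+z_i^2).\]
For a given route, let $G$ be spanned by the scalar coordinates it assigns,
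together with the line $v^\perp$ in the $\tau$-plane for $\rb_1$, and the
line $u^\perp$ for $\rb_3$.
The route maps $G$ into $G$ and is the identity on $G^\perp$.
In orthonormal coordinates on $G$, its diagonal entries are $0$ or $\rho$.
Its other entries are $O(\eta)$, because every transfer goes to a coordinate
with a higher power of $\eta$.
We fix $\eta$ so small that all six restrictions have norm less than $1$.

Apply Lemma \ref{lem:path} to the six routes with a common $\sigma$, where
$\langle g,x\rangle$ is the new value of $y_i$ for $\ra_i$ and the new value
of $z_i$ for $\rb_i$.
Let $C_1=C_2=C_3:=E\times\{0\}$, and replace each route with a directed path
through new indices carrying its subspaces $V_1,\ldots,V_{n-1}$.
The resulting graph is strongly connected.
The first edges of $\ra_i$ and $\rb_i$ receive the initial records
$\sigma y_i$ and $\sigma z_i$, and all other edges the record $1$.

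In the run below, all $y_i,z_i$ are positive and all $p_i$ are nonnegative.
The first step of a route is thus at least $\rho\ge\beta$ times the selected
record, and the policy does not alter it.
At every junction, the six records therefore still equal $\sigma y_i$ and
$\sigma z_i$.
Hence PAM takes $\ra_i$ if $y_i>z_i$, and $\rb_i$ if $y_i<z_i$.
Inside a route, it has no choice.

\emph{Step 3: a single junction.}
We say that junction $i$ is at level $n$ if
\[\rho^n\le y_i<\rho^{n-1/2}\quad\text{and}\quad z_i=\rho^{n+1/2}.\]
Fix a positive multiple $L_0$ of $8$ with $1+\rho^{L_0-3/2}\le\rho^{-1/2}$.
Suppose that PAM arrives at junction $i$ at level $n$, and that $p_i=0$ at
the subsequent arrivals until $\rb_i$ is taken.
\begin{itemize}
\item[(A)] If $p_i=0$ at the first arrival, the next departures from $i$ are
$\ra_i\rb_i$.
\item[(B)] If $p_i=\rho^h$ at the first arrival, where $L:=n-h+2\ge L_0$ is
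an integer, the next departures from $i$ are $\ra_i^L\rb_i$.
\end{itemize}
In both cases, the junction is then at level $n+1$.
Rule (A) is immediate.
For (B), the choice of $L_0$ ensures that $y_i\in[\rho^h,\rho^{h-1/2})$ after
the first departure.
After the $l$-th use of $\ra_i$, we thus have
$y_i\in[\rho^{h+l-1},\rho^{h+l-3/2})$, which is larger than $z_i$ for $l<L$
and smaller for $l=L$.

\emph{Step 4: one period.}
We show that for every $t\in\N$, the run reaches junction $1$ in a state with
\begin{equation}\label{state}
\begin{gathered}
\tau=\rho^tu,\quad p_1=\rho^t,\quad p_2=p_3=w=0,\\
\text{junctions $1,2,3$ at levels }X_t+t-2,\ Y_t+t-2,\ Z_t+t-2.
\end{gathered}
\end{equation}
Here $X_0=Y_0=Z_0:=L_0$ and
\[Z_{t+1}:=Z_t+\tfrac12X_tY_t,\quad X_{t+1}:=X_t+\tfrac12Z_{t+1},\quad
Y_{t+1}:=Y_t+X_t+Z_{t+1}.\]
By induction, $X_t$ and $Y_t$ are multiples of $4$, $Z_t$ is a multiple of
$8$, and $Y_t\ge X_t$.
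We choose $x_0$ so that \eqref{state} holds for $t=0$.
Assume it for some $t$, and call this moment the start of period $t$.

As long as $\tau\in\R u$, the route $\rb_3$ fixes $\tau$ and writes $p_1=0$.
By (B), junction $1$ therefore produces $\ra_1^{X_t}\rb_1$.
Number these uses of $\ra_1$ by $l=0,\ldots,X_t-1$.
Use $l$ writes $p_2=\rho^{t+l}$ and finds junction $2$ at level $Y_t+t-2+l$,
so by (B), that junction produces $\ra_2^{Y_t}\rb_2$.
In total, junction $3$ is visited $X_tY_t$ times with $p_3=0$, and by (A) it
gains $X_tY_t/2$ levels.
After the closing $\rb_1$, the run is at junction $2$ with
\[\tau=\rho^{t+1/2}v,\quad p_3=\rho^t,\quad p_1=p_2=w=0,\]
and the levels are $X_t+t-1$, $Y_t+X_t+t-2$ and $Z_{t+1}+t-2$.

From now until the next $\rb_3$, the route $\ra_1$ writes $w=p_2=0$, and
$\rb_1$ fixes $\tau$ and writes $p_3=0$.
By (A), junction $2$ alternates between $\ra_2$ and $\rb_2$.
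It begins with $\ra_2$, so junction $3$ is reached with $p_3=\rho^t$ and
produces $\ra_3^{Z_{t+1}}\rb_3$ by (B).
Between these departures, junction $1$ is visited $Z_{t+1}$ times with
$p_1=0$ and gains $Z_{t+1}/2$ levels.
The closing $\rb_3$ writes $\tau=\rho^{t+1}u$ and $p_1=\rho^{t+1}$.
It is followed by $\rb_2$, after which junction $2$ has gained $Z_{t+1}+1$
levels and the run is at junction $1$.
This is \eqref{state} for $t+1$.

\emph{Step 5: the error.}
We have $X_{t+1}\ge X_tY_t/4\ge X_t^2/4$ and $X_0\ge8$, so
$X_t\ge4\cdot2^{2^t}$.
Period $t$ contains at least $X_t$ steps.
For $k\ge2$ and $t:=\lceil\log_2\log_2k\rceil$, period $t+1$ thus starts
after time $k$.
The limit $x^*\in C$ exists by \cite[Theorem 9]{Rieger}, and its
$\tau$-component vanishes by \eqref{state}.
Since the error is nonincreasing,
\[\|x_k-x^*\|\ge\rho^{t+1}\ge\rho^2\rho^{\log_2\log_2k}
\ge\tfrac14(\log_2k)^{-\gamma}.\qedhere\]
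\end{proof}

\subsection{A full matrix does not ensure linear convergence}

The last example matches Theorem \ref{thm:speed} iii) for $N=3$.

\begin{theorem}[root-exponential convergence]\label{thm:sqrt}
Let $\beta\in(0,1)$.
There are three linear subspaces of $\R^9$ with $C=\{0\}$, an initial point
and a full matrix $D^0$ such that for every admissible policy with constant
$\beta$, the iterates of PAM satisfy
\[\|x_k\|\ge\tfrac14\,2^{-\sqrt{3k}}\quad\forall\,k\in\N.\]
\end{theorem}

\begin{proof}
\emph{Step 1: the subspaces.}
Put $b:=\max\{\sqrt\beta,\frac12\}$, fix $c\in(b,1)$, and let
$\zeta:=c^{-1/18}$.
We will choose, in this order, a number $\xi<1$ close to $1$, a small
$\eps>0$ and a large odd integer $n\ge7$.

Decompose $\R^9$ orthogonally into a three-dimensional space and three planes.
Let the former be spanned by unit vectors $e_1,e_2,e_3$ with mutual inner
products $\xi$, and the $t$-th plane by unit vectors $f_t,f_t'$ with inner
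product $c$.
Subscripts of these vectors, of the sets and of matrix entries are read
modulo $3$.
Put
\[\eps_t:=\eps c^{2(t\bmod3)/3},\quad g_t:=e_t+\eps_tf_t,\quad
C_t:=\spn\{g_t,g_{t+1},f_t,f'_{t-1}\}.\]
We have the orthogonal decompositions
\[C_t=\R f_t\oplus\R g_{t+1}\oplus W_t,\qquad
C_{t+1}=\R f_t'\oplus\R g_{t+1}\oplus W_t',\]
where $W_t$ and $W_t'$ are the orthogonal complements of $g_{t+1}$ in
$\spn\{e_t,g_{t+1},f'_{t-1}\}$ and $\spn\{g_{t+1},g_{t+2},f_{t+1}\}$.
Both spans are orthogonal to the $t$-th plane.
For $\eps=0$, the largest inner product of unit vectors from $W_t$ and $W_t'$
is $\xi/(1+\xi)<\frac12$.
By continuity, it is at most $\frac12$ for small $\eps$.
In particular, $C_t\cap C_{t+1}=\R g_{t+1}$ and $C=\{0\}$.

If we project a point $x\in C_t$ alternately onto $C_{t+1}$ and $C_t$, the
three components evolve separately.
With $\sigma:=\sqrt{1-c^2}\,|\langle x,f_t\rangle|$, step $i=0,1,\ldots$
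therefore has a length in
\begin{equation}\label{lengths}
\big[\sigma c^i,\ \sigma c^i+2^{-i}\|x\|\big].
\end{equation}
After $i$ steps, the point is within $c^i\|x\|$ of $\proj(x,\R g_{t+1})$.

\emph{Step 2: a prescribed run.}
Start at $x_0:=g_1$.
For $t=1,2,\ldots$, let block $t$ consist of $n_t:=n+2\lfloor t/3\rfloor$
such alternating steps.
Since $n_t$ is odd, the block leads from $C_t$ to $C_{t+1}$.
We claim that it starts at a point $a_t(g_t+z_t)$ with $\|z_t\|\le4c^n$,
where $a_1=1$ and
\[\frac{a_{t+1}}{a_t}=\frac{\xi+\langle z_t,g_{t+1}\rangle}{1+\eps_{t+1}^2}.\]
Indeed, for suitable parameters, $\|z_t\|\le4c^n$ implies
$\frac12\le\|g_t+z_t\|\le2$ and $a_{t+1}\ge a_t/2$.
The block then ends within $2a_tc^n\le4a_{t+1}c^n$ of $a_{t+1}g_{t+1}$.

The value of $\sigma$ for block $t$ is
$\sigma_t=\sqrt{1-c^2}\,a_t|\eps_t+\langle z_t,f_t\rangle|$.
Put $\lambda_t:=\sigma_tc^{n_t-1}$ for $t\ge1$, and
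$\lambda_t:=\lambda_1c^{2(t-1)/3}$ for $t\le0$.
Our choice of parameters brings $a_{t+1}/a_t$ and
$\sigma_t/(\sqrt{1-c^2}\,a_t\eps_t)$ as close to $1$ as we wish, uniformly
in $t$.
Since $\eps_tc^{n_t}=\eps c^{n+2t/3}$ and $b<c$, we can thus arrange that
\begin{align}
&\zeta^{-1}c^{2/3}\le\lambda_{t+1}/\lambda_t\le\zeta c^{2/3}
&&\text{for all }t,\label{ratio}\\
&2a_tb^i\le(\zeta-1)\sigma_tc^i&&\text{for all }t\ge1,\ i\ge n-2.\label{tail}
\end{align}

\emph{Step 3: PAM follows this run.}
We prove by induction that at the start of block $t$, the records satisfy
\begin{equation}\label{records}
D_{l,l+1}\in[\lambda_l,\zeta\lambda_l],\quad
D_{l+1,l}\in[\lambda_l/c,\zeta\lambda_l/c]\quad
\text{for }l=t-3,t-2,t-1.
\end{equation}
These are all six off-diagonal entries, and we choose $D^0$ so that
\eqref{records} holds for $t=1$.

During block $t$, the competing edges are $(t,t-1)$ and $(t+1,t+2)$.
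By \eqref{ratio} and \eqref{records}, their records are at most
\[\max\{\zeta\lambda_{t-1}/c,\ \zeta\lambda_{t-2}\}\le\zeta^2c^{-5/3}\lambda_t.\]
In the steps $i=0,1$ of the block, the prescribed edge has a record of at least
$\lambda_{t-3}\ge\zeta^{-3}c^{-2}\lambda_t$.
In the steps $2\le i<n_t$, its record is at least
$\sigma_tc^{i-2}\ge c^{-2}\lambda_t$ by \eqref{lengths}.
Since $\zeta^5<c^{-1/3}$, PAM selects the prescribed edge every time.

Let $w_i$ be the value written in step $i$ of the block.
We claim that
\[\sigma_tc^i\le w_i\le\sigma_tc^i+2a_tb^i.\]
The step lengths obey these bounds by \eqref{lengths}, so only the value of
the policy has to be bounded from above.
For $i=0,1$, it is at most
$\zeta\lambda_{t-3}/c\le c^{-4}\lambda_t\le\sigma_tc$.
For $i\ge2$, it is at most $\beta w_{i-2}$, and the claim follows by
induction from $\beta\le b^2\le c^2$.
For $i=n_t-2$ and $i=n_t-1$, the claim and \eqref{tail} give the bounds in
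\eqref{records} with $l=t$.
The other records are unchanged, so \eqref{records} holds for $t+1$.

\emph{Step 4: the error.}
Since $n_t\ge2t/3$, the first $t$ blocks contain at least $t^2/3$ steps.
With $t:=\lceil\sqrt{3k}\rceil$, we conclude that
$\|x_k\|\ge a_{t+1}/2\ge2^{-t-1}\ge\frac14\,2^{-\sqrt{3k}}$.
\end{proof}

\section{Conclusion}

Although the order of its projections depends on the entire past, PAM admits
rates of convergence.
With a fixed balanced policy, its worst case on regular problems is a
negative power of $\log k$, and no admissible policy does better.
A full matrix improves this to a stretched exponential.
Linear convergence is restored when the records are kept from decaying faster
than the error, either by a sufficiently large $\beta$ or by a patient rule.
Patient rules also extend the convergence theorem to all Hilbert spaces.

Some questions remain open.
We have not shown that the bounds in Theorem \ref{thm:speed} i) are optimal,
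nor that the exponent $1/(N-1)$ is optimal for $N\ge4$.
We also do not know whether PAM with $\phi_{\min}$ or $\phi_{\mathrm{av}}$
converges weakly in infinite dimensions without a regularity assumption.

\end{document}
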